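# Asymptotic Theory for Solution Sets of Generalized Equations without Invertibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central limit theorem of King and Rockafellar for estimated generalized equations assumes that the equation is subinvertible and that its linearization has at most one solution. We delete both assumptions when the limiting noise has a density and the graph of the equation consists, at every small scale, of boundedly many Lipschitz cells whose dimension is the number of equations. The latter condition holds for a Lipschitz function plus a maximal monotone operator, or plus a closed semialgebraic multifunction with a graph of that dimension. For proto-differentiable equations, the whole rescaled solution set converges in distribution to a discrete, possibly empty, random set. Without a derivative, we give a necessary and sufficient condition for convergence. Under moment, smoothness and nonsingular covariance conditions, we also obtain the local limit law of the Kuhn–Tucker set of a stochastic program with no constraint qualification or second-order sufficient condition, and the limit law for monotone problems whose true solution is not unique.

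**Keywords:** generalized equations, stochastic programs, random sets, central limits, contingent derivatives, Sard's theorem.

## 1. Introduction

An estimate in statistics or stochastic programming is typically a point of a set

$$\mathbf J^\nu=\{x\in\mathbb R^n \mid 0\in \mathbf\Phi^\nu(x)+N(x)\}. \tag{1.1}$$

Here $N:\mathbb R^n\rightrightarrows\mathbb R^m$ is a fixed multifunction and $\mathbf\Phi^\nu$ is a data-dependent approximation to a function $\phi$. Let $x^*$ solve the true equation $0\in F(x)$, where $F=\phi+N$. Suppose that near $x^*$ the normalized error $\tau_\nu^{-1}[\mathbf\Phi^\nu-\phi]$ converges in distribution to a random vector $\boldsymbol\xi$. King and Rockafellar [12, Theorems 2.6 and 2.7] proved that consistent solutions satisfy

$$\tau_\nu^{-1}[\mathbf x^\nu-x^*]\xrightarrow[\mathcal D]{}DF^{-1}(0|x^*)(-\boldsymbol\xi), \tag{1.2}$$

where $DF^{-1}$ is the contingent derivative of $F^{-1}$. Two of their four hypotheses, M.1 and M.2, concern differentiability. The other two concern invertibility: $F$ is subinvertible (M.3), and $DF^{-1}(0|x^*)$ is everywhere at most single-valued (M.4). We show that the last two can be dispensed with, and that the conclusion then holds for the entire solution set:

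$$\tau_\nu^{-1}[\mathbf J^\nu-x^*]\xrightarrow[\mathcal D]{}DF^{-1}(0|x^*)(-\boldsymbol\xi). \tag{1.3}$$

In their place we assume that $\boldsymbol\xi$ has a density and that the graph of $F$ is *finitely parametrized*. This is a condition of $m$-dimensionality which says nothing about solvability. It holds whenever $\phi$ is Lipschitz and $N$ is the normal cone operator of a closed convex, prox-regular or semialgebraic set. Neither new assumption can be omitted (Remark 2.8). Under the same two assumptions, proto-differentiability can also be removed. The solution set is always asymptotically distributed like $F^{-1}(-\tau_\nu\boldsymbol\xi)$, at the scale $\tau_\nu$, and this determines exactly when a limit law exists (Theorem 2.4).

The extension is needed in ordinary problems. At a minimizer over an orthant that satisfies the second-order sufficient condition, the right side of (1.3) can have three points with positive probability (Example 3.2). When the origin is the only solution of the unperturbed linearized equation, the limit in (1.3) also gives the limiting probability that a nearby solution exists. If moreover the limit set is almost surely nonempty, its almost sure single-valuedness is necessary and sufficient for all consistent solutions to share one limit law (Corollary 2.5).

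That limits of sample solutions solve the limit equation is elementary. The work lies in the converse, that *every* solution of the limit equation is approached by exact sample solutions. The rescaled graphs are made of Lipschitz cells, which converge along subsequences. A Sard theorem shows that the noise almost surely meets the limiting cells only at regular points, and a fixed point argument shows that such points survive perturbation. Section 2 carries this out for general random fields. Section 3 applies it to stochastic programs whose multipliers need not be unique, and Section 4 to monotone problems with a continuum of true solutions. The Sard argument is in the Appendix.

Most work since [12] keeps the limit single-valued. This includes Shapiro [21] on optimal solutions, Lu and Budhiraja [15] on variational inequalities, Davis, Drusvyatskiy and Jiang [5] on smoothly invertible inclusions, Hang and Sarabi [9] on partly smooth problems, and Brunel [4] on constrained convex estimation. King [11] obtains set-valued limits, but assumes semi-differentiability of the solution map. Anisimov and Pflug [1] prove asymptotic *inclusion* in the limiting solution set, and convergence when that set is a singleton. Linear programs with nonunique solutions are treated in [13, 14]. Our tools have known antecedents. Monotone graphs were studied as Lipschitz manifolds by Rockafellar [19], Sard's theorem yields generic regularity in optimization in [6, 22], and almost sure regularity of the zeros of smooth Gaussian fields is Bulinskaya's lemma [2]. To our knowledge, they have not been used to obtain (1.3).

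## 2. General Theory

Let $B$ denote the closed unit ball. Let $\mathcal F$ be the space of closed subsets of $\mathbb R^n$, including $\emptyset$, with the topology of set-convergence. It is compact and metrizable [20, Chapter 4]. Two sets that agree on a large ball are close in $\mathcal F$. A multifunction is *closed* if its graph is, and multifunctions converge *graphically* if their graphs set-converge. Every sequence has a graphically convergent subsequence.

For $(x,v)\in\operatorname{gph}N$ and $\tau>0$, define $N_\tau$ by

$$\operatorname{gph}N_\tau=\tau^{-1}[\operatorname{gph}N-(x,v)].$$

The graph of the contingent derivative $DN(x|v)$ is the upper limit of these sets as $\tau\downarrow0$. If the limit exists, $N$ is *proto-differentiable* at $(x,v)$. A function $\phi$ is *B-differentiable* at $x$ if its difference quotients $\phi_\tau$ converge locally uniformly to a continuous function $D\phi(x)$. When both properties hold, $\phi+N$ is proto-differentiable with derivative $D\phi+DN$.

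Call $V:\mathbb R^n\rightrightarrows\mathbb R^m$ *admissible* if it is upper semicontinuous with nonempty compact convex values. The admissible multifunctions form a metric space $\mathcal V$ under locally uniform convergence in Hausdorff distance. The continuous functions form a separable subspace $\mathcal C$. For closed $G$ and admissible $V$, the set

$$\operatorname{Sol}(G,V)=\{u\mid 0\in G(u)+V(u)\}$$

is closed. Where measurability is in doubt, convergence in distribution and in probability are meant in the outer sense of [23].

**Definition 2.1.** A sequence of closed multifunctions $G_\nu:\mathbb R^n\rightrightarrows\mathbb R^m$ is *equi-parametrized* if for each $R>0$ there are $k$ and $L$ with the following property. For all large $\nu$, the set $\operatorname{gph}G_\nu\cap RB$ is covered by the images of at most $k$ maps, called *cells*, from $I=[0,1]^m$ into $\operatorname{gph}G_\nu$, each with Lipschitz constant $L$.

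A closed multifunction $N$ is *finitely parametrized* at a point of its graph if $\{N_{\tau_\nu}\}$ is equi-parametrized whenever $\tau_\nu\downarrow0$.

**Proposition 2.2.**

*(a) A sequence of closed multifunctions is equi-parametrized in each of these cases:*

- *(i) $m=n$ and all of them are maximal monotone;*
- *(ii) each graph is the union of at most a fixed number of closed convex sets of dimension at most $m$;*
- *(iii) the graphs have dimension at most $m$ and belong to one semialgebraic family.*

*(b) A closed multifunction $N$ is finitely parametrized at $(x,v)\in\operatorname{gph}N$ if it is maximal monotone, or if it is semialgebraic with $\dim\operatorname{gph}N\le m$, or if a neighborhood of $(x,v)$ in $\operatorname{gph}N$ is bi-Lipschitz homeomorphic to an open subset of $\mathbb R^m$. A semialgebraic $N$ is also proto-differentiable.*

*(c) If $N$ is finitely parametrized at $(x,v)$, and $\phi$ is continuous and is Lipschitz near $x$, then $\phi+N$ is finitely parametrized at $(x,\phi(x)+v)$.*

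**Proof.** (a) In case (i), Minty's theorem [20, Chapter 12] shows that $\operatorname{gph}G_\nu$ is the image of the nonexpansive map $p\mapsto(\rho(p),p-\rho(p))$, where $\rho=(\mathrm{Id}+G_\nu)^{-1}$. The point $(u,y)$ corresponds to $p=u+y$, so it suffices to restrict $p$ to $[-2R,2R]^n$.

In case (ii), the intersection of one of the convex sets with $RB$ lies in an $m$-dimensional cube of side $4R$. If it is nonempty, the metric projection of that cube onto it is a cell.

Case (iii) follows from the Yomdin–Gromov theorem [17, Section 5]. It states that, for a semialgebraic family of subsets of a fixed cube, each member of dimension $d$ is the union of the images of boundedly many $C^1$ maps on $(0,1)^d$ with uniformly bounded derivatives. Extend these maps continuously to the closed cube, and add dummy variables if $d<m$. The images remain in the graph because it is closed.

(b) The first two cases follow from (a). In the third, let $\theta$ be the parametrization, with $\theta(0)=(x,v)$, and let $\kappa$ be a Lipschitz constant for both $\theta$ and $\theta^{-1}$. For small $\tau$, the map

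$$p\mapsto\tau^{-1}[\theta(\tau\kappa Rp)-\theta(0)],\qquad p\in[-1,1]^m,$$

has Lipschitz constant $\kappa^2R$ and covers $\operatorname{gph}N_\tau\cap RB$. If $N$ is semialgebraic, so is $\tau\mapsto\operatorname{dist}(z,\operatorname{gph}N_\tau)$ for every $z$. This function therefore has a limit as $\tau\downarrow0$, which gives set-convergence.

(c) Let $\ell$ be a Lipschitz constant for $\phi$ near $x$. On any fixed bounded set, $\phi_\tau$ is $\ell$-Lipschitz for small $\tau$, and $\phi_\tau(0)=0$. Take cells of $N_\tau$ for the radius $(1+\ell)R$ and discard those that miss this ball. The rest lie in a fixed bounded set. Compose them with $(u,y)\mapsto(u,y+\phi_\tau(u))$. □

Normal cone operators of prox-regular sets satisfy the bi-Lipschitz condition [18]. Limiting normal cone operators of closed semialgebraic subsets of $\mathbb R^n$ have $n$-dimensional graphs [7]. Cardinality and complementarity constraints are therefore covered.

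Call a random element $\mathbf W$ of $\mathcal C$ *transversal* to $G$ if the following holds for each Lipschitz map $(u,y):I\to\operatorname{gph}G$. With probability one, every zero of

$$\Psi(p)=y(p)+\mathbf W(u(p)) \tag{2.1}$$

is an interior point of $I$ at which $\Psi$ is differentiable with nonsingular Jacobian. Proposition A2 shows that this is so if $\mathbf W$ is a constant vector having a density, or a nondegenerate Gaussian field with Lipschitz mean-square increments.

**Theorem 2.3.** *(Convergence of Solution Sets.) Let $\{G_\nu\}$ be equi-parametrized and converge graphically to $G$. Let $\mathbf V^\nu\xrightarrow[\mathcal D]{}\mathbf W$ in $\mathcal V$, where $\mathbf W$ is transversal to $G$. Then*

$$(\mathbf V^\nu,\operatorname{Sol}(G_\nu,\mathbf V^\nu))\xrightarrow[\mathcal D]{}(\mathbf W,\operatorname{Sol}(G,\mathbf W)).$$

*The set $\operatorname{Sol}(G,\mathbf W)$ is almost surely locally finite, and $\operatorname{Sol}(G_\nu,\mathbf W)\to\operatorname{Sol}(G,\mathbf W)$ in probability.*

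**Proof.** It suffices to establish the conclusions along a further subsequence of an arbitrary subsequence.

For each integer $R$, choose cells as in Definition 2.1 and discard those that miss $RB$. By the Arzelà–Ascoli theorem and a diagonal argument, we may suppose that for every $R$ the number of cells is eventually constant and each cell converges uniformly. The limits are Lipschitz maps into $\operatorname{gph}G$.

The limits belonging to $R$ cover $\operatorname{gph}G\cap\operatorname{int}RB$. Indeed, a point of this set is a limit of points of $\operatorname{gph}G_\nu\cap RB$. Infinitely many of these lie on cells with the same index, and their parameters have a cluster point in $I$.

There are countably many limit cells. Hence $\mathbf W$ belongs almost surely to a Borel set $\mathcal C_0\subset\mathcal C$ on which all zeros of all the corresponding functions (2.1) are regular in the stated sense. Regular zeros are isolated, so each function has finitely many in $I$. Thus $\operatorname{Sol}(G,W)$ is locally finite for $W\in\mathcal C_0$.

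We claim that

$$V_\nu\to W\in\mathcal C_0\quad\Longrightarrow\quad\operatorname{Sol}(G_\nu,V_\nu)\to\operatorname{Sol}(G,W). \tag{2.2}$$

Suppose first that $-v_\nu\in G_\nu(u_\nu)$, $v_\nu\in V_\nu(u_\nu)$, and $u_\nu\to\bar u$ along a subsequence. Then $v_\nu\to W(\bar u)$, so $-W(\bar u)\in G(\bar u)$. This gives the inclusion for the upper limit.

Conversely, let $\bar u\in\operatorname{Sol}(G,W)$. Then $(\bar u,-W(\bar u))=(u(p_0),y(p_0))$ for some limit cell $(u,y)$ and some $p_0\in I$. This cell is the uniform limit of cells $(u_\nu,y_\nu)$ of $G_\nu$. The point $p_0$ is a regular zero of $\Psi$; let $M$ be the Jacobian there. For every sufficiently small $r>0$, the ball $p_0+rB$ lies in $I$, and on it

$$|p-p_0-M^{-1}\Psi(p)|\le r/2.$$

The multifunctions $\Psi_\nu(p)=y_\nu(p)+V_\nu(u_\nu(p))$ are upper semicontinuous, have nonempty compact convex values, and converge uniformly to $\Psi$. For large $\nu$, therefore, $p\mapsto p-M^{-1}\Psi_\nu(p)$ maps $p_0+rB$ into itself. Kakutani's theorem gives a point $p_\nu$ of this ball with $0\in\Psi_\nu(p_\nu)$. Hence

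$$u_\nu(p_\nu)\in\operatorname{Sol}(G_\nu,V_\nu),\qquad |u_\nu(p_\nu)-\bar u|\le Lr+o(1).$$

Since $r$ is arbitrary, (2.2) follows.

Taking $V_\nu=W$ gives the last assertion. For the first, use the extended continuous mapping theorem [23, Theorem 1.11.1]. It says that $g_\nu(\mathbf V^\nu)\xrightarrow[\mathcal D]{}g(\mathbf W)$ if $\mathbf V^\nu\xrightarrow[\mathcal D]{}\mathbf W$, the limit is Borel and separable with values in $\mathcal C_0$, and $g_\nu(V_\nu)\to g(W)$ whenever $V_\nu\to W\in\mathcal C_0$. Take $g_\nu(V)=(V,\operatorname{Sol}(G_\nu,V))$. □

We return to (1.1). Data given only near $x^*$ may be extended by composing with the projection onto a small ball, which does not change the nearby solutions.

**Assumptions.**

**A.1** The multifunction $N$ is closed, $\phi$ is continuous, and $0\in F(x^*)$ for $F=\phi+N$. Each $\mathbf\Phi^\nu$ is admissible and each $\mathbf J^\nu$ is measurable.

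**A.2** There are positive numbers $\tau_\nu\to0$ and random vectors $\boldsymbol\xi^\nu\xrightarrow[\mathcal D]{}\boldsymbol\xi$ such that, whenever $\delta_\nu\to0$,

$$\mathbf\Delta^\nu=\sup\{|\tau_\nu^{-1}[v-\phi(x)]-\boldsymbol\xi^\nu| \;:\; |x-x^*|\le\delta_\nu,\ v\in\mathbf\Phi^\nu(x)\}\to0$$

in probability.

**A.3** The vector $\boldsymbol\xi$ has a Lebesgue density, and $F$ is finitely parametrized at $(x^*,0)$.

**Theorem 2.4.** *(Asymptotic Distributions.) Assume A.1–3, and put*

$$\mathbf X^\nu=\tau_\nu^{-1}[\mathbf J^\nu-x^*],\qquad \mathbf Y^\nu=\tau_\nu^{-1}[F^{-1}(-\tau_\nu\boldsymbol\xi)-x^*].$$

*(a) For every bounded continuous $\psi$ on $\mathbb R^m\times\mathcal F$,*

$$E\psi(\boldsymbol\xi^\nu,\mathbf X^\nu)-E\psi(\boldsymbol\xi,\mathbf Y^\nu)\to0.$$

*In particular, $\mathbf X^\nu$ converges in distribution if and only if $\mathbf Y^\nu$ does, and the limits agree.*

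*(b) The pairs $(\boldsymbol\xi^\nu,\mathbf X^\nu)$ converge in distribution if and only if $\mathbf Y^\nu$ converges in probability.*

*(c) If $F$ is proto-differentiable at $(x^*,0)$, then $(\boldsymbol\xi^\nu,\mathbf X^\nu)\xrightarrow[\mathcal D]{}(\boldsymbol\xi,\mathbf X)$, where*

$$\mathbf X=DF^{-1}(0|x^*)(-\boldsymbol\xi)$$

*is almost surely locally finite.*

**Proof.** Set $\mathbf V^\nu(u)=\tau_\nu^{-1}(\mathbf\Phi^\nu-\phi)(x^*+\tau_\nu u)$. Then

$$\mathbf X^\nu=\operatorname{Sol}(F_{\tau_\nu},\mathbf V^\nu),\qquad\mathbf Y^\nu=\operatorname{Sol}(F_{\tau_\nu},\boldsymbol\xi).$$

By A.2, the distance in $\mathcal V$ between $\mathbf V^\nu$ and the constant $\boldsymbol\xi^\nu$ tends to zero in probability. By Proposition A2, $\boldsymbol\xi$ is transversal to every closed multifunction. So along any subsequence on which $F_{\tau_\nu}$ has a graphical limit $G$, Theorem 2.3 gives

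$$(\boldsymbol\xi^\nu,\mathbf X^\nu)\xrightarrow[\mathcal D]{}(\boldsymbol\xi,G^{-1}(-\boldsymbol\xi)),\qquad\mathbf Y^\nu\to G^{-1}(-\boldsymbol\xi)\ \text{ in probability}. \tag{2.3}$$

This proves (c). Every subsequence contains one on which (2.3) holds for some $G$, and (a) follows.

The "if" part of (b) follows from (a). Conversely, suppose the pairs converge. Then $(\boldsymbol\xi,G^{-1}(-\boldsymbol\xi))$ has the same law for every graphical cluster point $G$. This joint law determines $G^{-1}(-\boldsymbol\xi)$ almost surely as a function of $\boldsymbol\xi$. All the subsequential limits of $\mathbf Y^\nu$ in (2.3) therefore coincide, and $\mathbf Y^\nu$ converges in probability. □

Convergence in $\mathcal F$ does not see solutions whose distance from $x^*$ is of larger order than $\tau_\nu$. One more condition excludes such solutions near $x^*$. Let $\mathcal K$ be the space of compact sets with the Hausdorff metric, $\emptyset$ being an isolated point. A *consistent solution* is a sequence of random vectors $\mathbf x^\nu\to x^*$ in probability with $P\{\mathbf x^\nu\in\mathbf J^\nu\}\to1$.

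Recall from [12] that $F$ is *subinvertible* at $(x^*,0)$ if $F^{-1}$ contains, on a ball about $0$, a closed multifunction $\Gamma$ with nonempty convex values in a fixed compact set and with $x^*\in\Gamma(0)$.

**Corollary 2.5.** *(Existence and Selections.) Assume A.1–2. Let $F$ be proto-differentiable at $(x^*,0)$, with $DF^{-1}(0|x^*)(0)=\{0\}$. Suppose that either*

- *(i) A.3 holds, or*
- *(ii) $F$ is subinvertible at $(x^*,0)$ and $\mathbf X=DF^{-1}(0|x^*)(-\boldsymbol\xi)$ is almost surely at most a singleton.*

*If $\delta_\nu\to0$ and $\delta_\nu/\tau_\nu\to\infty$, then*

$$\widetilde{\mathbf X}^\nu=\tau_\nu^{-1}[\mathbf J^\nu\cap(x^*+\delta_\nu B)-x^*]$$

*converges in distribution in $\mathcal K$, jointly with $\boldsymbol\xi^\nu$, to the finite set $\mathbf X$. In particular, $P\{\widetilde{\mathbf X}^\nu\ne\emptyset\}\to P\{\mathbf X\ne\emptyset\}$.*

*Suppose also that $\mathbf X$ is almost surely nonempty, as it is in case (ii). Then every Borel selection $\sigma(\boldsymbol\xi)\in\mathbf X$ is the limit in distribution of $\tau_\nu^{-1}[\mathbf x^\nu-x^*]$ for some consistent solution. All consistent solutions have one and the same limit law if and only if $\mathbf X$ is almost surely a singleton.*

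**Proof.** There are $\lambda,\varepsilon>0$ such that

$$|x-x^*|\le\lambda|y|\quad\text{whenever }y\in F(x),\ |x-x^*|\le\varepsilon. \tag{2.4}$$

Otherwise, dividing a sequence of violating pairs $(x-x^*,y)$ by $|x-x^*|$ would produce a unit vector in $DF^{-1}(0|x^*)(0)$.

In case (i), Theorem 2.4 gives joint convergence of $\mathbf X^\nu$ in $\mathcal F$.

In case (ii), $\Gamma(0)$ is a convex subset of $F^{-1}(0)$, so (2.4) forces $\Gamma(0)=\{x^*\}$. Upper semicontinuity and (2.4) then give $\Gamma(y)\subset x^*+\lambda|y|B$ for small $y$. Let $V_\nu$ converge to a constant $w$, and put $\rho=|w|+1$. For large $\nu$, the multifunction

$$(u,y)\mapsto\tau_\nu^{-1}[\Gamma(\tau_\nu y)-x^*]\times(-V_\nu(u))$$

maps $\lambda\rho B\times\rho B$ into itself. By Kakutani's theorem, $\operatorname{Sol}(F_{\tau_\nu},V_\nu)$ meets $\lambda\rho B$. Its upper limit lies in $DF^{-1}(0|x^*)(-w)$. If that set has at most one point, it therefore has exactly one, and (2.2) holds. The extended continuous mapping theorem again gives joint convergence in $\mathcal F$.

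In both cases $\widetilde{\mathbf X}^\nu$ has the same limit in $\mathcal F$ as $\mathbf X^\nu$. By (2.4),

$$\widetilde{\mathbf X}^\nu\subset\lambda(|\boldsymbol\xi^\nu|+\mathbf\Delta^\nu)B,\qquad\mathbf X\subset\lambda|\boldsymbol\xi|B.$$

Thus $\mathbf X$ is finite and the sequence is tight in $\mathcal K$. The two topologies agree on the closed subsets of any fixed ball, so convergence holds in $\mathcal K$.

Given $\sigma$, choose continuous functions $\sigma_j$ with $\sigma_j(\boldsymbol\xi)\to\sigma(\boldsymbol\xi)$ in probability. For fixed $j$,

$$\big(\sigma_j(\boldsymbol\xi^\nu),\operatorname{dist}(\sigma_j(\boldsymbol\xi^\nu),\widetilde{\mathbf X}^\nu)\big)\xrightarrow[\mathcal D]{}\big(\sigma_j(\boldsymbol\xi),\operatorname{dist}(\sigma_j(\boldsymbol\xi),\mathbf X)\big),$$

and the last distance is at most $|\sigma_j(\boldsymbol\xi)-\sigma(\boldsymbol\xi)|$. Let $j$ tend to infinity sufficiently slowly with $\nu$. A measurable nearest point of $\widetilde{\mathbf X}^\nu$ to $\sigma_j(\boldsymbol\xi^\nu)$ then converges in distribution to $\sigma(\boldsymbol\xi)$.

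If $\mathbf X$ is not almost surely a singleton, its lexicographic minimum and maximum are selections with different laws. If it is, let $\mathbf x^\nu$ be any consistent solution, and choose $\delta_\nu$ so that $P\{|\mathbf x^\nu-x^*|\le\delta_\nu\}\to1$. Convergence in $\mathcal K$ then gives (1.2). □

Case (ii) is essentially the theorem of King and Rockafellar, and is included so that the corollary contains (1.2). The new case is (i).

It remains to check A.1–2 in the settings of [12]. Write $\bar{\mathbf f}^\nu(x)=\nu^{-1}\sum_{i\le\nu}f(x,\mathbf s_i)$ and $E\mathbf f(x)=Ef(x,\mathbf s_1)$.

**Probabilistic Assumption.**

**P** (on a ball $U$). The $\mathbf s_i$ are independent and identically distributed. The function $f$ is continuous in $x$ and measurable in $s$, and $E|f(x,\mathbf s_1)|^2<\infty$ for some $x\in U$. On $U$, the function $f(\cdot,s)$ has a Lipschitz constant $\kappa(s)$ with $E\kappa(\mathbf s_1)^2<\infty$.

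This is P.1–4 of [12]. By [12, Theorem A3], it implies that $\sqrt\nu(\bar{\mathbf f}^\nu-E\mathbf f)$ converges in distribution, in the space of continuous functions on $U$, to a centered Gaussian field with the covariance of $f(\cdot,\mathbf s_1)$.

**Proposition 2.6.** *Let $N$ be closed and $0\in\phi(x^*)+N(x^*)$. Then A.1–2 hold in each of the following cases.*

*(a) $\mathbf\Phi^\nu=f(\mathbf z^\nu,\cdot)$ and $\phi=f(z^*,\cdot)$, where $\tau_\nu^{-1}[\mathbf z^\nu-z^*]\xrightarrow[\mathcal D]{}\mathbf w$ in a separable Banach space, and $f$ is continuous with a strong partial B-derivative $D=D_zf(z^*,x^*)$ as in M.1 of [12]. Here $\boldsymbol\xi=D(\mathbf w)$.*

*(b) $\mathbf\Phi^\nu=\bar{\mathbf f}^\nu$ and $\phi=E\mathbf f$, where P holds on a ball about $x^*$. Here $\tau_\nu=\nu^{-1/2}$, and $\boldsymbol\xi$ is centered normal with covariance $\operatorname{cov}f(x^*,\mathbf s_1)$.*

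**Proof.** The solution set depends on $\mathbf\Phi^\nu\in\mathcal C$ through a multifunction with closed graph, so it is measurable.

In (a), $D$ is continuous and positively homogeneous. For every $\varepsilon>0$, the strong derivative gives

$$|f(z,x)-f(z^*,x)-D(z-z^*)|\le\varepsilon\|z-z^*\|$$

near $(z^*,x^*)$. Put $\mathbf w^\nu=\tau_\nu^{-1}[\mathbf z^\nu-z^*]$ and $\boldsymbol\xi^\nu=D(\mathbf w^\nu)$. Then $\mathbf\Delta^\nu\le\varepsilon\|\mathbf w^\nu\|$ with probability tending to one, and $\|\mathbf w^\nu\|$ is tight.

In (b), take $\boldsymbol\xi^\nu=\sqrt\nu(\bar{\mathbf f}^\nu-E\mathbf f)(x^*)$. Convergence in the space of continuous functions implies the required equicontinuity. □

Assumption A.2 is a stochastic equicontinuity condition of the kind used by Huber [10]. Since $\mathbf\Phi^\nu$ may be multivalued, it also accommodates discontinuous estimating functions, once their jumps are filled in by convex hulls.

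**Theorem 2.7.** *Let P hold on a ball about a solution $x^*$ of $0\in E\mathbf f(x)+N(x)$. Suppose that $E\mathbf f$ is B-differentiable at $x^*$ and that $\Sigma=\operatorname{cov}f(x^*,\mathbf s_1)$ is nonsingular. Let $N$ be closed, and either semialgebraic with $\dim\operatorname{gph}N\le m$, or finitely parametrized and proto-differentiable at $(x^*,-E\mathbf f(x^*))$. Then the solution sets of $0\in\bar{\mathbf f}^\nu(x)+N(x)$ satisfy*

$$\sqrt\nu[\mathbf J^\nu-x^*]\xrightarrow[\mathcal D]{}\{u\mid0\in\boldsymbol\xi+D[E\mathbf f](x^*)(u)+DN(x^*|-E\mathbf f(x^*))(u)\},$$

*where $\boldsymbol\xi$ is centered normal with covariance $\Sigma$. The limit is almost surely locally finite.*

**Proof.** By P, the function $E\mathbf f$ is Lipschitz near $x^*$. Apply Propositions 2.2 and 2.6 and Theorem 2.4(c). □

**Remark 2.8.** Neither half of A.3 can be omitted. In the following examples $f(x,s)=\phi(x)+s$.

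*The density.* Take $N\equiv\{0\}$, $\phi(x)=(x_1,|x_2|+x_1^2)$, and let $\mathbf s_i$ have a standard normal first coordinate and zero second coordinate. Then $\mathbf J^\nu$ is almost surely empty, but the right side of (1.3) is $\{-\boldsymbol\xi\}$.

*The parametrization.* Take $n=m=1$, $\phi=0$ and standard normal $\mathbf s_i$. Let

$$\operatorname{gph}N=\{(t,t)\mid t\in\mathbb R\}\cup\{(t,-t)\mid t=\pm1,\pm\tfrac12,\pm\tfrac13,\dots\}.$$

Here M.1–3 hold and the right side of (1.3) is $\{\boldsymbol\xi,-\boldsymbol\xi\}$. But $\mathbf X^\nu=\{-\boldsymbol\xi^\nu\}$ almost surely.

On the other hand, Theorem 2.4(a) can give a limit law where no derivative exists. Let $N\equiv\{0\}$, let the $\mathbf s_i$ be standard normal in $\mathbb R^2$, and let $\phi$ rotate $x$ through the angle $\log|x|$. This map is Lipschitz and is not proto-differentiable at $0$. Yet $\mathbf Y^\nu$ is a standard normal singleton for every $\nu$.

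Our results concern sets and not multiplicities: several sample solutions may approach the same limit point. No rate of convergence is claimed.

## 3. Asymptotics for Stochastic Programs

Consider the problems

$$\text{minimize }\bar{\mathbf h}^\nu(x)\quad\text{subject to }\bar{\mathbf g}^\nu(x)\in Q^\circ,\ x\in C, \tag{3.1}$$

where $C\subset\mathbb R^n$ is a convex polyhedron and $Q^\circ$ is the polar of a polyhedral convex cone in $\mathbb R^m$. Let $\mathbf K^\nu$ be the set of Kuhn–Tucker pairs $(x,y)$, defined by

$$0\in\nabla\bar{\mathbf h}^\nu(x)+\nabla\bar{\mathbf g}^\nu(x)^Ty+N_C(x),\qquad y\in N_{Q^\circ}(\bar{\mathbf g}^\nu(x)).$$

Fix a feasible point $x^*$ of the true problem, and write

$$a=E\nabla\mathbf h(x^*),\quad A=E\nabla\mathbf g(x^*),\quad b=E\mathbf g(x^*),\quad T=T_C(x^*),\quad K=N_{Q^\circ}(b).$$

The true multipliers at $x^*$ form the set $\Lambda=\{y\in K\mid -a-A^Ty\in T^\circ\}$.

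**Assumptions for Stochastic Programs.**

**S.1** The functions $h(\cdot,s)$ and $g(\cdot,s)$ are continuously differentiable, and $(\nabla h,\nabla g,g)$ satisfies P on a ball about $x^*$. The functions $E\nabla\mathbf h$ and $E\nabla\mathbf g$ are differentiable at $x^*$.

**S.2** The set $\Lambda$ is nonempty. For each $y\in\Lambda$, the vector

$$\big(\nabla h(x^*,\mathbf s_1)+\nabla g(x^*,\mathbf s_1)^Ty,\ g(x^*,\mathbf s_1)\big) \tag{3.2}$$

has nonsingular covariance.

There is no constraint qualification and no second-order sufficient condition, and $\Lambda$ may be unbounded. Let $H(y)$ be the Jacobian at $x^*$ of $E\nabla\mathbf h+(E\nabla\mathbf g)^Ty$. Let $(\mathbf c_1(y),\mathbf c_2)$ be the centered Gaussian field, affine in $y$, with the covariance of (3.2). For $c\in\mathbb R^m$, let $S(c)$ and $\Lambda(c)$ be the solution sets of the dual pair of linear programs

$$\min\{a^Tu\mid u\in T,\ Au+c\in K^\circ\},\qquad\max\{c^Ty\mid y\in\Lambda\}. \tag{3.3}$$

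**Theorem 3.1.** *Under S.1–2, the sets $\{(\sqrt\nu[x-x^*],y)\mid(x,y)\in\mathbf K^\nu\}$ converge in distribution, as closed subsets of $\mathbb R^{n+m}$, to*

$$\{(u,y)\in S(\mathbf c_2)\times\Lambda(\mathbf c_2)\mid0\in\mathbf c_1(y)+H(y)u+N_{S(\mathbf c_2)}(u)\}. \tag{3.4}$$

*Almost surely this set is finite, possibly empty, and $\Lambda(\mathbf c_2)$ has at most one point.*

Thus the random linear program selects the multiplier $y$. The rescaled points $x$ converge to the full set of stationary points of $\mathbf c_1(y)^Tu+\frac12u^TH(y)u$ on the optimal face $S(\mathbf c_2)$.

**Proof.** Put $\tau=\nu^{-1/2}$ and $x=x^*+\tau u$. Define $\mathbf V^\nu=(\mathbf r^\nu,\mathbf c^\nu)$ by

$$\mathbf r^\nu(u,y)=\tau^{-1}[\nabla\bar{\mathbf h}^\nu(x)+\nabla\bar{\mathbf g}^\nu(x)^Ty-a-A^Ty],\qquad\mathbf c^\nu(u)=\tau^{-1}[\bar{\mathbf g}^\nu(x)-b]-Au.$$

Dominated convergence shows that $A$ is the Jacobian of $E\mathbf g$ at $x^*$. So S.1 and the functional central limit theorem give

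$$\mathbf V^\nu\xrightarrow[\mathcal D]{}\mathbf W,\qquad\mathbf W(u,y)=(\mathbf c_1(y)+H(y)u,\ \mathbf c_2).$$

Let $G_\nu(u,y)$ consist of the vectors $-(r,c)$ such that

$$-a-\tau r-A^Ty\in N_T(u),\qquad y\in N_{K^\circ}(Au+c). \tag{3.5}$$

Near $x^*$ and $b$, the polyhedra $C$ and $Q^\circ$ coincide with $x^*+T$ and $b+K^\circ$. On each fixed ball, therefore, the rescaled Kuhn–Tucker set equals $\operatorname{Sol}(G_\nu,\mathbf V^\nu)$ with probability tending to one.

The graph of $G_\nu$ is an affine bijective image of $\operatorname{gph}N_T\times\operatorname{gph}N_{K^\circ}$. It is thus a union of a fixed number of polyhedra of dimension $n+m$. By Proposition 2.2, $\{G_\nu\}$ is equi-parametrized.

We claim that $G_\nu$ converges graphically to the multifunction $G$ given by

$$-(r,c)\in G(u,y)\iff u\in S(c),\quad y\in\Lambda(c),\quad-r\in N_{S(c)}(u).$$

By linear programming duality, the first two conditions on the right are equivalent to (3.5) with $\tau=0$. The set $S(c)$ is the intersection of the feasible polyhedron with a level set of $a^Tu$. Polyhedral calculus therefore gives, for $u\in S(c)$,

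$$N_{S(c)}(u)=N_T(u)+A^TN_{K^\circ}(Au+c)+\mathbb Ra. \tag{3.6}$$

Suppose that $(u_\nu,y_\nu,r_\nu,c_\nu)$ satisfy (3.5) and converge to $(u,y,r,c)$ along a subsequence. Then (3.5) holds at the limit with $\tau=0$. Along a further subsequence, the cones $N_T(u_\nu)$ and $N_{K^\circ}(Au_\nu+c_\nu)$ are fixed polyhedral cones $M_1\subset N_T(u)$ and $M_2\subset N_{K^\circ}(Au+c)$. By (3.5), $-r_\nu$ belongs to the closed cone $M_1+A^TM_2+\mathbb Ra$. Hence $-r\in N_{S(c)}(u)$.

Conversely, let $-(r,c)\in G(u,y)$. Using (3.6), write

$$-a=n_0+A^Ty,\qquad -r=n_1+A^Tv+\lambda a,$$

with $n_0,n_1\in N_T(u)$ and $v\in N_{K^\circ}(Au+c)$. Put $y_\tau=(1-\tau\lambda)y+\tau v$. Then

$$-a-\tau r-A^Ty_\tau=(1-\tau\lambda)n_0+\tau n_1.$$

So $(u,y_\tau,r,c)$ satisfies (3.5) for small $\tau$, and $y_\tau\to y$. This proves the claim.

Since $\operatorname{dom}G\subset\mathbb R^n\times\Lambda$, assumption S.2 and Proposition A2 show that $\mathbf W$ is transversal to $G$. Theorem 2.3 now gives convergence to $\operatorname{Sol}(G,\mathbf W)$, which is (3.4). This set is locally finite and semialgebraic, hence finite. Finally, $\Lambda(c)$ is the subdifferential at $c$ of the support function of $\Lambda$. It has at most one point for almost every $c$, and $\mathbf c_2$ has a density. □

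A linear program followed by a quadratic one is familiar from the perturbation theory of *optimal* solutions under constraint qualifications and second-order conditions [3, 21]. Theorem 3.1 needs neither, and it describes all Kuhn–Tucker pairs for which $\sqrt\nu[x-x^*]$ and $y$ remain bounded. When $\Lambda$ is a singleton, its quadratic program is that of [12, Section 3].

**Example 3.2.** Let $C=\mathbb R^2_+$ and $x^*=0$, with no estimated constraints. Assume S.1, and suppose that

$$a=0,\qquad H=\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad\operatorname{cov}\nabla h(0,\mathbf s_1)=\mathrm{Id}.$$

The second-order sufficient condition holds, since $u^THu>0$ on $C\setminus\{0\}$. By Theorem 2.7, the limit set solves $0\in c+Hu+N_C(u)$, with $c$ standard normal.

If $c_1,c_2<0$ and $\frac12<c_1/c_2<2$, this inclusion has the three solutions

$$(-c_1,0),\qquad(0,-c_2),\qquad-H^{-1}c.$$

That event has probability $\arctan(3/4)/2\pi\approx0.10$. Outside it there is almost surely exactly one solution. By Corollary 2.5, different consistent stationary points have different limit laws.

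In particular, the analytical assumptions of [12, Section 3] do not by themselves make the Kuhn–Tucker pair of the limiting quadratic program unique, although Theorem 3.2 there treats it as unique.

## 4. Estimation for Monotone Problems with Nonunique Solutions

When the true solutions form a continuum, there is no distinguished point about which to linearize, and the sample solutions may remain random in the limit without any rescaling. Theorem 2.3 identifies that limit. Only the *expected* operator is assumed to be monotone.

**Theorem 4.1.** *Let $m=n$, and let P hold on every ball. Suppose that $F=E\mathbf f+N$ is maximal monotone and that $S=F^{-1}(0)$ is nonempty. Suppose that $\operatorname{cov}f(x,\mathbf s_1)$ is nonsingular for every $x\in S$. Let $\mathbf W$ be the Gaussian limit of $\sqrt\nu(\bar{\mathbf f}^\nu-E\mathbf f)$. Then the solution sets of $0\in\bar{\mathbf f}^\nu(x)+N(x)$ satisfy*

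$$\mathbf J^\nu\xrightarrow[\mathcal D]{}\{x\in S\mid0\in\mathbf W(x)+N_S(x)\}$$

*in $\mathcal F$. The limit is almost surely locally finite. If $S$ is bounded, it is almost surely finite and nonempty.*

**Proof.** We have

$$\mathbf J^\nu=\operatorname{Sol}\big(\sqrt\nu F,\ \sqrt\nu(\bar{\mathbf f}^\nu-E\mathbf f)\big).$$

The operators $\sqrt\nu F$ are maximal monotone, and hence equi-parametrized. The set $S$ is closed and convex.

Let $G$ be a graphical cluster point of these operators. Its graph contains $S\times\{0\}$, and it is maximal monotone, as a nonempty graphical limit of maximal monotone operators [20, Theorem 12.32]. Let $(x,y)$ be a limit of points $(x_\nu,y_\nu)\in\operatorname{gph}\sqrt\nu F$. Then $y_\nu/\sqrt\nu\to0$, so $x\in S$. Monotonicity gives $y^T(x-x')\ge0$ for all $x'\in S$. Thus $G\subset N_S$, and maximality gives $G=N_S$. Consequently $\sqrt\nu F\to N_S$ graphically.

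On each ball,

$$E|\mathbf W(x)-\mathbf W(x')|^2\le E\kappa(\mathbf s_1)^2\,|x-x'|^2.$$

So $\mathbf W$ is transversal to $N_S$ by Proposition A2, and Theorem 2.3 applies. If $S$ is bounded, Brouwer's theorem gives a fixed point of $x\mapsto\operatorname{proj}_S(x-\mathbf W(x))$, and this point belongs to the limit set. □

For instance, let $n=1$ and $S=[0,1]$. The limit consists of the finitely many zeros of $\mathbf W$ in $(0,1)$, together with $0$ if $\mathbf W(0)>0$ and $1$ if $\mathbf W(1)<0$.

## Appendix

Here we prove the transversality used above. The Gaussian fields that arise under P need not have Lipschitz paths, so we work with Sobolev maps.

**Lemma A1.** *Let $O\subset\mathbb R^m$ be open and bounded, and let $O_0\subset O$ be a null set. Let $g:O\to\mathbb R^m$ be continuous and belong to $W^{1,q}(O)$ for some $q>m$. Then for almost every $w\in\mathbb R^m$, every point of $g^{-1}(w)$ lies outside $O_0$, and $g$ is differentiable there with nonsingular Jacobian.*

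**Proof.** Such a map is differentiable almost everywhere, and its derivative agrees almost everywhere with the weak one [8, Section 6.2]. It also satisfies the area inequality

$$\operatorname{meas}g(D)\le\int_D|\det\nabla g|$$

for measurable $D\subset O$ [16]. Let $D$ be the union of $O_0$, the points of nondifferentiability, and the points with singular Jacobian. The integral then vanishes. □

**Proposition A2.** *A random element $\mathbf W$ of $\mathcal C$ is transversal to a closed multifunction $G$ in either of the following cases.*

*(a) $\mathbf W$ is constant, and its value $\boldsymbol\xi$ has a density.*

*(b) $\mathbf W$ is Gaussian, $\operatorname{cov}\mathbf W(u)$ is nonsingular for every $u\in\operatorname{dom}G$, and on each ball $E|\mathbf W(u)-\mathbf W(u')|^2\le L^2|u-u'|^2$ for some $L$.*

**Proof.** Let $(u,y):I\to\operatorname{gph}G$ be Lipschitz. Extend it to $\mathbb R^m$ by composing with the projection onto $I$. In case (a), apply Lemma A1 to $-y$ on an open ball containing $I$, with $O_0=\partial I$.

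In case (b), fix $p_0\in I$. Put

$$\boldsymbol\eta=\mathbf W(u(p_0)),\qquad M(p)=\operatorname{cov}(\mathbf W(u(p)),\boldsymbol\eta)(\operatorname{cov}\boldsymbol\eta)^{-1}.$$

By the Cauchy–Schwarz inequality, $M$ is Lipschitz, and $M(p_0)=\mathrm{Id}$. So $M^{-1}$ exists and is Lipschitz on a neighborhood of the closure of some open ball $O$ about $p_0$. With $\Psi$ as in (2.1), define on that neighborhood

$$\mathbf g(p)=\boldsymbol\eta-M(p)^{-1}\Psi(p),\qquad\text{so that}\qquad\Psi(p)=M(p)[\boldsymbol\eta-\mathbf g(p)]. \tag{A.1}$$

The field $\mathbf g$ is continuous, jointly Gaussian with $\boldsymbol\eta$, and uncorrelated with it. It is therefore independent of $\boldsymbol\eta$. It satisfies $E|\mathbf g(p)-\mathbf g(p')|^2\le L'|p-p'|^2$ for some $L'$.

Fix $q>\max\{m,2\}$. Equivalence of Gaussian moments gives $E|\mathbf g(p)-\mathbf g(p')|^q\le L''|p-p'|^q$. By Fatou's lemma, almost surely

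$$\liminf_{j\to\infty}\sum_{i=1}^m\int_O\big|j\,[\mathbf g(p+e_i/j)-\mathbf g(p)]\big|^q\,dp<\infty,$$

where the $e_i$ are the coordinate vectors. Weak compactness of the difference quotients shows that $\mathbf g\in W^{1,q}(O)$ almost surely.

Now condition on $\mathbf g$. Since $\boldsymbol\eta$ has a density, Lemma A1 and Fubini's theorem show that almost surely every $p\in O$ with $\mathbf g(p)=\boldsymbol\eta$ lies outside $\partial I$ and is a point where $\mathbf g$ has a nonsingular derivative. (The exceptional set of pairs $(\mathbf g,\boldsymbol\eta)$ is the projection of a Borel set in a Polish space. It is therefore universally measurable, and Fubini's theorem applies.)

By (A.1), these points $p$ are exactly the zeros of $\Psi$ in $O$. At each of them the factor $\boldsymbol\eta-\mathbf g(p)$ vanishes and $M$ is continuous. Hence $\Psi$ is differentiable there, with the nonsingular Jacobian $-M(p)\nabla\mathbf g(p)$. Finitely many of the balls $O$ cover $I$, which completes the proof. □
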